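# A Short Proof of the Balder–Dinh Extensions of the Berliocchi–Lasry Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balder and Dinh proved that if a compact convex set $K$ in a locally convex Hausdorff space is cut by $m$ lower semicontinuous concave constraints having supergradients at the admissible points, then every extreme point of the admissible set is a convex combination of at most $m+1$ extreme points of $K$. This paper gives a short direct proof, which maximizes a second moment over the representations of the point by $m+2$ terms. It needs only the Weierstrass theorem and one linear dependence. Their theorem on composite constraints and their extremum principle follow, under the original hypotheses and with a smaller bound. In the last section a variant of the argument is applied to arbitrary concave constraints.

## 1. Introduction

The extreme points of a convex set under finitely many affine constraints were described by Dubins [4] and Klee [8], and later by Berliocchi and Lasry [2] and Winkler [13]. Concave, or reverse convex, constraints were studied in finite dimensions by Hillestad and Jacobsen [7]. Balder and Dinh [1] treated them in locally convex spaces. They linearize the constraints and then quote the theorem of Berliocchi and Lasry, which carries the main difficulty.

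The simplest proof of the affine result known to us is the recent one of Henrion, Kružík and Weis [5, Proposition 3.2]. It describes the smallest face containing the given point, proves that the constraint map is injective on this face, deduces that the face is finite-dimensional and compact, and applies the theorems of Minkowski and Carathéodory. It is valid in the wider setting of linearly compact sets.

In Sec. 2 we prove the main theorem of [1] without faces, without induction on the dimension, and without any of these theorems. A single maximization produces all the required extreme points at once. The ingredients are classical. Extreme points are detected by maximizing the mean of a convex function over representing measures, as in Choquet theory (see Hervé [6] and Phelps [9], and Bressan [3] for the variance). A weight is removed as in the usual proof of Carathéodory's theorem. Our contribution is to combine the two on representations with one spare term. The use of subgradients, and the freezing of the operators $L_i$ in Theorem 3, are taken from [1]. Section 3 contains the extremum principle, and Sec. 4 removes the regularity assumptions from Theorem 2. Theorems 1–4 are numbered as in [1].

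Throughout, $K$ is a compact convex subset of a real locally convex Hausdorff space $X$ with dual $X^*$, and $|\cdot|$ is the Euclidean norm. A point of a set $A\subset X$, convex or not, is an *extreme point* of $A$ if it is interior to no nondegenerate segment with both ends in $A$. We write $\partial_e A$ for the set of these points. For convex $A$, a point $x\in A$ is extreme exactly when $x\pm v\in A$ forces $v=0$. If $\Phi:K\to(-\infty,\infty]$ is concave and finite at $y$, then $\partial(-\Phi)(y)$ is the set of $\xi\in X^*$ such that

$$\Phi(x)\le \Phi(y)-\xi(x-y)\quad\text{for all }x\in K. \tag{1}$$

For comparison we recall the affine result. It is not used below, and it is recovered in Sec. 4.

**Theorem 1.** [2, II.2, Proposition 2] *If $\Phi_1,\dots,\Phi_m:K\to(-\infty,\infty]$ are affine, then every extreme point of $\{x\in K\mid \Phi_i(x)\le0,\ i=1,\dots,m\}$ is a convex combination of at most $m+1$ points of $\partial_eK$.*

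## 2. Proof of the Extended Berliocchi–Lasry Theorems

**Lemma 1.** *Let $T:K\to\mathbb R^m$ be continuous and affine, let $y\in K$, and put $S:=\{x\in K\mid Tx=Ty\}$. If $y\in\partial_eS$, then $y$ is a convex combination of at most $m+1$ points of $\partial_eK$.*

*Proof.* Consider all representations of $y$ by $m+2$ terms,

$$y=\sum_{j=0}^{m+1}\lambda_jx_j,\qquad x_j\in K,\quad \lambda_j\ge0,\quad \sum_j\lambda_j=1. \tag{2}$$

They form a nonempty closed subset of the compact set $[0,1]^{m+2}\times K^{m+2}$. Choose one that maximizes

$$V:=\sum_j\lambda_j|Tx_j|^2 .$$

*Step 1: we may assume that some weight is zero.* Suppose all $\lambda_j$ are positive. The $m+2$ vectors $(1,Tx_j)\in\mathbb R^{m+1}$ are linearly dependent, so there is $\alpha\ne0$ with

$$\sum_j\alpha_j=0,\qquad \sum_j\alpha_jTx_j=0.$$

Put $w:=\sum_j\alpha_jx_j$. For small $\epsilon>0$ the points $y\pm\epsilon w=\sum_j(\lambda_j\pm\epsilon\alpha_j)x_j$ lie in $S$, so $w=0$. Hence the weights $\lambda_j+t\alpha_j$ represent $y$ as long as they are nonnegative. Since $V$ is affine in $t$ and maximal at the interior point $t=0$, it is constant. Some $\alpha_j$ is negative, so we can increase $t$ until a weight first vanishes.

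*Step 2: every $x_j$ of positive weight is extreme.* Let $\lambda_j>0$ and $x_j\pm v\in K$, and write $T(x_j\pm v)=Tx_j\pm d$. Discard a term of weight zero and replace $\lambda_jx_j$ by

$$\tfrac12\lambda_j(x_j+v)+\tfrac12\lambda_j(x_j-v).$$

This is again a representation (2), and $V$ has increased by $\lambda_j|d|^2$. So $d=0$. The points $y\pm\lambda_jv$, obtained by putting $x_j\pm v$ in place of $x_j$ in (2), therefore lie in $S$. Hence $v=0$.

At most $m+1$ weights are positive, and the lemma follows. ■

**Theorem 2.** *Let $\Phi_1,\dots,\Phi_m:K\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.) and concave, and put*

$$G:=\{x\in K\mid \Phi_i(x)\le0,\ i=1,\dots,m\}.$$

*Assume that $\partial(-\Phi_i)(x)\neq\emptyset$ for every $x\in G$ and every $i$. Then every $y\in\partial_eG$ is a convex combination of at most $m+1$ points of $\partial_eK$.*

*Proof.* Choose $\xi_i\in\partial(-\Phi_i)(y)$ and put $T:=(\xi_1,\dots,\xi_m)$. By (1), the set $S=\{x\in K\mid Tx=Ty\}$ lies in $G$. Hence $y\in\partial_eS$, and Lemma 1 applies. ■

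*Remark 1.* This proof uses the subgradients only at $y$, and it does not use lower semicontinuity.

The second theorem of Balder and Dinh asserts the existence of a point built from extreme points of $K$. In particular it implies $\partial_eK\ne\emptyset$ when $K\neq\emptyset$. As in [1], we therefore use the existence part of the Krein–Milman theorem: *a nonempty compact convex subset of $X$ has an extreme point* [11, Theorem 3.23]. The bound in [1] is $(m+1)(2q+1)+1$.

**Theorem 3.** *For $i=0,\dots,m$, let $\phi_i:K\to(-\infty,\infty]$ be l.s.c. and concave, with $\partial(-\phi_i)(x)\ne\emptyset$ for every $x\in K$. Let $L_i:K\to\mathbb R^q$ be continuous and affine, and let $g_i:L_i(K)\to(-\infty,\infty]$ be l.s.c. Put*

$$\psi_i:=\phi_i+g_i\circ L_i,\qquad \mathcal G:=\{x\in K\mid\psi_i(x)\le0,\ i=0,\dots,m\}.$$

*If $\mathcal G\ne\emptyset$, then some $x_*\in\mathcal G$ is a convex combination of at most $(m+1)(q+1)$ points of $\partial_eK$.*

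*Proof.* Fix $\bar x\in\mathcal G$, choose $\xi_i\in\partial(-\phi_i)(\bar x)$, and put

$$T:=(\xi_1,\dots,\xi_m,L_0,\dots,L_m),\qquad S:=\{x\in K\mid Tx=T\bar x\}.$$

The maximizers of $\xi_0$ on $S$ form a nonempty compact convex set. Let $x_*$ be an extreme point of that set. A segment in $S$ having a maximizer in its interior consists of maximizers, so $x_*\in\partial_eS$.

For every $i$ we have $\xi_i(x_*-\bar x)\ge0$ and $L_ix_*=L_i\bar x$. Hence (1) gives $\psi_i(x_*)\le\psi_i(\bar x)\le0$, that is, $x_*\in\mathcal G$. Since $T$ has $(m+1)(q+1)-1$ real components, Lemma 1 with $y=x_*$ finishes the proof. ■

*Remark 2.* The number $N:=(m+1)(q+1)$ cannot be lowered. Let $K$ be the simplex of probability vectors $(x_{ik})$ with $0\le i\le m$ and $0\le k\le q$. Take $\phi_i(x)=1/N-x_{i0}$ and $L_ix=(x_{i1},\dots,x_{iq})$. Let $g_i$ be $0$ at $(1/N,\dots,1/N)$ and $+\infty$ elsewhere. A point of $\mathcal G$ has all its coordinates at least $1/N$. So $\mathcal G$ consists of the barycenter, which requires all $N$ vertices.

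## 3. The Extremum Principle

With $\phi_i$, $L_i$, $g_i$ and $\psi_i$ as in Theorem 3, including the assumption on subdifferentials, consider the problem

$$(P):\quad\text{minimize }\psi_0(x)\ \text{ over all }x\in K\text{ with }\psi_i(x)\le0,\ i=1,\dots,m.$$

The deduction in [1] now gives the following sharper principle.

**Theorem 4.** *If $\inf(P)<+\infty$, then some optimal solution of $(P)$ is a convex combination of at most $(m+1)(q+1)$ points of $\partial_eK$.*

*Proof.* Each $\psi_i$ is l.s.c. and never equals $-\infty$. So the admissible set is compact, and $i_*:=\inf(P)$ is finite and attained. Apply Theorem 3 with $\phi_0-i_*$ in place of $\phi_0$. The set $\mathcal G$ is then the set of optimal solutions. ■

## 4. Application: Arbitrary Concave Constraints

The proofs of Theorems 2–4 are complete and do not depend on this section. Here we show that the two steps of Lemma 1 also work when the constraints have neither semicontinuity nor subgradients on $K$. The price is a lexicographic maximization, a device familiar from proofs of the Krein–Milman theorem. The result contains Theorem 1. For a facial treatment of extended-valued affine constraints, see Weis and Shirokov [12].

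**Theorem 5.** *Let $\Phi_1,\dots,\Phi_m:K\to(-\infty,\infty]$ be concave, and let $G$ be defined as in Theorem 2. Then every $y\in\partial_eG$ is a convex combination of at most $m+1$ points of $\partial_eK$.*

*Proof.* On the compact set of representations (2), consider the continuous functions

$$V_\xi:=\sum_j\lambda_j\,\xi(x_j)^2,\qquad \xi\in X^*.$$

Well-order $X^*$ and maximize each $V_\xi$ in turn over the representations that survived all earlier maximizations. The surviving sets are nested, nonempty and compact, so some representation survives them all. For it, the family $(V_\xi)$ is lexicographically maximal.

*Step 1.* Suppose all $\lambda_j$ are positive, so that $\lambda$ is a relative interior point of the simplex $\Delta\subset\mathbb R^{m+2}$ of weights. The function $f_i(\mu):=\Phi_i(\sum_j\mu_jx_j)$ is concave on $\Delta$, is never $-\infty$, and satisfies $f_i(\lambda)\le0$. Every $\mu\in\Delta$ enters with positive weight into a convex combination equal to $\lambda$, so $f_i$ is finite on $\Delta$. A finite concave function on a convex subset of Euclidean space has a supergradient at each relative interior point [10, Theorem 23.4]. Thus there are $\eta_i\in\mathbb R^{m+2}$ with

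$$f_i(\mu)\le f_i(\lambda)+\eta_i\cdot(\mu-\lambda)\quad\text{for all }\mu\in\Delta .$$

Choose $\alpha\ne0$ solving the $m+1$ equations $\sum_j\alpha_j=0$ and $\eta_i\cdot\alpha=0$, and put $w:=\sum_j\alpha_jx_j$. Then $y\pm\epsilon w\in G$ for small $\epsilon>0$, so $w=0$. Along the weights $\lambda+t\alpha$, every $V_\xi$ is affine in $t$. All are constant, since the first nonconstant one could be increased, contrary to maximality. Increasing $t$ until a weight first vanishes gives a maximal representation with a zero weight.

*Step 2.* Let $\lambda_j>0$ and $x_j\pm v\in K$. Splitting $x_j$ as in Lemma 1 increases each $V_\xi$ by $\lambda_j\xi(v)^2$. By maximality, $\xi(v)=0$ for all $\xi\in X^*$. Since $X^*$ separates points, $v=0$. So the at most $m+1$ points of positive weight belong to $\partial_eK$. ■
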